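# Transferring a Reference Estimator to Arbitrary Learning Machines — A Fourth-Root Law for Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Criteria such as the Subspace Information Criterion need a differentiable learning machine, which excludes best subset selection and many other sparse regressors. Tsuda, Sugiyama and Müller suggested that a well-tuned reference estimator can guide model selection for another machine, and asked how to do this optimally. We answer this question, up to logarithmic factors, for linear regression with Gaussian noise and arbitrary machines. We give a rule that selects one of $M$ machines, each trained on the complete data, with a guarantee that depends on the reference only through its generalization error. When the reference and the best machine have error of order $\sigma^2d/n$ and $\log M\le\sqrt d$, the excess error is of order $\sigma^2d^{3/4}\sqrt{\log M}/n$. We then prove that no rule can improve the exponent $3/4$, even for two machines, whereas the exponent for fixed candidates is $1/2$. This determines the price of model selection in $d$-sparse regression for every design matrix.

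## 1 Introduction

A learning machine usually has a tuning parameter, such as a regularization constant or a number of basis functions. Model selection aims at the value with the smallest generalization error. For sparse regressors it matters that one candidate is actually selected, since an average of many sparse solutions need not be sparse.

Mallows' $C_L$ [1], Stein's unbiased risk estimate [2] and the Subspace Information Criterion (SIC) [3] estimate the error of each candidate from the training data. Tsuda, Sugiyama and Müller [4] extended SIC to smooth non-quadratic regularizers. Their criterion, GSIC, is the squared distance to a *reference estimator* plus a correction that involves the Jacobian of the candidate. They found experimentally that an accurate biased reference works better than an unbiased one. They left open how the reference should be chosen, and how knowledge is optimally transferred between two learning machines.

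Existing guarantees mostly restrict the candidates. For projections and other affine machines, the remainder in the oracle inequality is free of the dimension [5, 6]. For Lipschitz machines, Bellec and Zhang [7] bound the error of the minimizer of Stein's estimate. A fourth root appears in their bound, and they show that it is needed for that particular rule. Discontinuous machines can be validated after noise is added to the data [8, 9, 10], but one then evaluates them on a harder problem. Cross-validation likewise evaluates them on a smaller sample, and Luo and Barber [11] prove strong limits on assumption-free tests of their performance. Wang [12] studies the choice of a reference for candidates trained on a separate part of the sample. To our knowledge, the cost of selecting among arbitrary machines trained on the complete data has not been determined.

In this work we determine that cost. Let $J_0$ be the error of the reference, $D$ a bound on the error of the best candidate, and $v$ the error of estimating a single parameter. When $D$ is at least of order $J_0$ and $\log M\le\sqrt{J_0/v}$, the excess error of the selected machine is at most of order

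$$\sqrt{D\log M}\;(vJ_0)^{1/4}. \tag{1}$$

Neither the candidates nor the reference need be continuous. Our main result is a lower bound for *all* selection rules that matches (1) up to a power of $\log(J_0/v)$.

Sec. 2 states the problem. Sec. 3 presents the selection rule and its guarantee, and Sec. 4 the lower bound. Sec. 5 applies both to sparse regression and two other models, and Sec. 6 lists what remains open. The main proofs are in the appendices.

## 2 Preliminaries

We observe

$$y=K\theta^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$

where the $n\times p$ design matrix $K$ and the variance $\sigma^2$ are known. A *machine* is any measurable map $\hat\theta:\mathbb R^n\to\mathbb R^p$. As in [4], its generalization error is

$$J(\hat\theta)=E\|\hat\theta(y)-\theta^*\|_P^2,\qquad \|\theta\|_P^2=\theta^TP\theta .$$

Here $P\ne0$ is the second moment matrix of the basis functions under the test distribution, obtained for example from unlabeled inputs. We assume $\ker K\subset\ker P$. This covers every $P$ when $K^TK$ is invertible, and it covers $P=K^TK/n$ for all $n$ and $p$. We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive absolute constants that may change from line to line.

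Put $V=(K^TK)^+$ and $v=\sigma^2\lambda_{\max}(PV)$. If $P=K^TK/n$, then $v=\sigma^2/n$.

We are given candidates $\hat\theta_1,\dots,\hat\theta_M$, with $M\ge2$, and a reference machine $\hat\theta_0$. We denote by $J_0$ the generalization error of $\hat\theta_0$ when the noise variance is $2\sigma^2$. A *selection rule* is an index $\hat\jmath\in\{1,\dots,M\}$ computed from $y$, possibly with randomization. It may use complete knowledge of the machines, and its output is $\hat\theta_{\hat\jmath}(y)$. The price of selection over $\Theta\subset\mathbb R^p$ is

$$\mathrm{Price}(\Theta,M,D)=\sup_{\hat\theta_1,\dots,\hat\theta_M}\ \inf_{\hat\jmath}\ \sup_{\theta^*\in\Theta}\Big[J(\hat\theta_{\hat\jmath})-\min_{1\le j\le M}J(\hat\theta_j)\Big],$$

where the first supremum runs over lists with $\min_jJ(\hat\theta_j)\le D$ throughout $\Theta$.

It is convenient to use *reduced units*. Divide $y$ by $\sigma$, and put

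$$\mu=K\theta^*/\sigma,\qquad a_j=K\hat\theta_j/\sigma,\qquad Q=(\sigma^2/v)(K^+)^TPK^+ .$$

Then $y\sim N(\mu,I)$, $0\preceq Q\preceq I$, and $\|\hat\theta_j-\theta^*\|_P^2=v\|a_j-\mu\|_Q^2$. In reduced units, errors are measured in multiples of $v$.

## 3 Model Selection with a Reference Estimator

### 3.1 Basic Idea

Without a Jacobian, the correction term of GSIC must come from elsewhere. We exchange a small fraction $h$ of the data for synthetic data generated by the reference. The part taken out then validates the candidates. The exchange alters the law of the data by only $h\sqrt{J_0/v}$ in total variation, however unstable the candidates are.

One exchange yields little information. We therefore chain many of them and accumulate exponential weights, starting from the most corrupted data set and ending at the original one. Every link is built in the same way, so the analysis needs only the total variation of a single link.

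Several ingredients are borrowed. The Gaussian splitting is that of [8], the weights are the fixed-share weights of Herbster and Warmuth [13], and the chain resembles progressive validation [14]. Synthetic data that are hard to tell from real data appear in sample amplification [15].

### 3.2 Transfer Criterion

We work in reduced units. For $0<h\le1$, let $A=(I-hQ)^{1/2}$ and $B=(hQ)^{1/2}$. Draw independent $\omega,\xi\sim N(0,I)$, and put

$$z=y+\omega,\qquad g=a_0(z),\qquad e=y-\omega-g,$$

$$e'=Ae+\sqrt2B\xi,\qquad e''=Be-\sqrt2A\xi,\qquad y'=(z+g+e')/2. \tag{2}$$

**Definition 1 (Transfer Criterion)** *The transfer criterion of candidate $j$ for the step $y\to y'$ is*

$$\mathrm{TC}_j=\|a_j(y')-g\|_Q^2-\frac2{\sqrt h}\,e''^{\,T}Q^{1/2}\big(a_j(y')-g\big).$$

Like GSIC, this is a squared distance to the reference plus a correction.

Suppose that $y\sim N(\mu,I)$. Then $z$ and $y-\omega$ are independent $N(\mu,2I)$ vectors. Since $A$ and $B$ commute and $A^2+B^2=I$, the vectors $e'$ and $e''$ are independent given $z$, with laws $N(A(\mu-g),2I)$ and $N(B(\mu-g),2I)$. Writing $e''=B(\mu-g)+\sqrt2\zeta$, we obtain

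$$\mathrm{TC}_j=\|a_j(y')-\mu\|_Q^2-\sqrt{8/h}\;\zeta^TQ^{1/2}\big(a_j(y')-\mu\big)+(\text{a term free of }j), \tag{3}$$

where $\zeta\sim N(0,I)$ is independent of $(z,e')$.

### 3.3 Selection Rule

**Definition 2 (Transfer Rule)** *Fix $0<\varepsilon<1$, $\beta\ge1$, $0<h\le1/(2\beta)$ and an integer $N\ge1$. Put $\eta=\varepsilon h/4$ and $\rho=\beta h$.*

1. *Draw $T$ uniformly from $\{0,\dots,N-1\}$.*
2. *Starting at $y_0=y$, apply (2) with fresh randomness to obtain $y_1,\dots,y_T$. Let $\mathrm{TC}^t$ be the criterion for the step $y_t\to y_{t+1}$.*
3. *Let $u^T=w^T$ be uniform on $\{1,\dots,M\}$. For $t=T-1,\dots,0$, define probability vectors by*
$$u^t_j\propto w_j^{t+1}\exp(-\eta\,\mathrm{TC}^t_j),\qquad w^t_j=(1-\rho)u_j^t+\rho/M .$$
4. *Draw $\hat\jmath$ from $w^0$.*

The guarantee is expressed through

$$s=\max\{\beta,\sqrt{J_0/v}\},\qquad R=s\,\big(\log(Ms/\beta)+3\big).$$

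The parameter $\beta$ is a guess of $\sqrt{J_0/v}$. The choice $\beta=1$ needs no knowledge and costs only a logarithm.

**Proposition 1** *In reduced units, suppose that $\|a_j(y)-\mu\|_Q^2\le D$ for all $y$ and all $j\ge1$, and that $hD\le1$. Then the transfer rule satisfies*

$$(1-\varepsilon)\Big(1-\frac{\varepsilon hD}8\Big)J(\hat\theta_{\hat\jmath})\le\min_jJ(\hat\theta_j)+\frac{4R}\varepsilon+\frac{4\log M}{\varepsilon hN}+2hDs .$$

With $h=\min\{1/D,1/(2\beta)\}$ and $N=\lceil1/h\rceil$, the three remainder terms total at most $9R/\varepsilon$. Each machine is then called $O(D+\beta)$ times, as a black box. A limit of such rules removes the boundedness assumption.

**Theorem 1** *For any machines $\hat\theta_0,\dots,\hat\theta_M$, any $0<\varepsilon<1$ and any $\beta\ge1$, there is a selection rule such that, for every $\theta^*$,*

$$(1-\varepsilon)\,J(\hat\theta_{\hat\jmath})\le\min_{1\le j\le M}J(\hat\theta_j)+\frac{4vR}{\varepsilon}.$$

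*This remains true if $J_0/v$ is replaced, in the definition of $s$, by the smaller quantity $E|Q(a_0(z)-\mu)|^2$.*

Both results are proved in Appendix A. If some reference has $J_0\le v\beta^2$ throughout $\Theta$, the choice $\varepsilon=\min\{1/2,\,2\sqrt{vR/D}\}$ gives

$$\mathrm{Price}(\Theta,M,D)\le8\sqrt{DvR}+32vR,\qquad R=\beta(\log M+3). \tag{4}$$

This is the bound (1).

## 4 Limits of Model Selection

For constant machines, selection by distance to the least squares estimate has excess error $O(\sqrt{Dv\log M}+v\log M)$. Bound (1) is larger by a factor $(J_0/v)^{1/4}$. We now show that this factor is unavoidable.

**Theorem 2** *Let $\log M\le\sqrt d$. Let $\varphi_1,\dots,\varphi_d\in\mathbb R^p$ be such that the vectors $K\varphi_i/\sigma$ are orthonormal. Suppose that $\|\theta\|_P^2\ge v_0|K\theta|^2/\sigma^2$ on the span of the $\varphi_i$, where $v_0>0$. Let $\Theta=\{\sum_i\pm\varphi_i\}$ and $D\ge9\max_{\theta\in\Theta}\|\theta\|_P^2$.*

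*Then there are $M$ machines, with $\|\hat\theta_j(y)-\theta^*\|_P^2\le D$ for all $y$ and all $\theta^*\in\Theta$, such that every selection rule satisfies*

$$\max_{\theta^*\in\Theta}\Big[J(\hat\theta_{\hat\jmath})-\min_jJ(\hat\theta_j)\Big]\ge\frac{c\,\sqrt{Dv_0\log M}\;d^{1/4}}{\log^C(e\sqrt d/\log M)} .$$

If $P=K^TK/n$, we may take $v_0=v$, and the zero machine is a reference with $J_0=vd$ on $\Theta$. The lower bound then equals (1) up to the logarithmic factor.

The proof, in Appendix B, rests on the following fact. A short hint about the signal can move its posterior mean by a large *expected distance*.

**Lemma 1** *Let $\log M\le\sqrt d$. There is a random pair $(X,\mu)\in\{1,\dots,M\}\times\{-1,1\}^d$ such that, for $y=\mu+\epsilon$ with independent $\epsilon\sim N(0,I_d)$,*

$$E\,\big|E[\mu\mid y,X]-E[\mu\mid y]\big|\ge\frac{c\,d^{1/4}\sqrt{\log M}}{\log^C(e\sqrt d/\log M)} .$$

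The exponent arises as follows. Reveal successive random hash values of a block of $L^2$ signs. At some point the posterior collapses onto the truth, and its mean moves by about $L$. That point fluctuates by about $L$ nats, so a given hash value is decisive only with probability $b\approx(\log M)/L$.

Now take $1/b$ independent blocks, so that typically one of their hints is decisive, and hash the list of hints. The new point of collapse fluctuates by about $b^{-1/2}$ hash values. A single new hash value is therefore decisive with probability about $\sqrt b$. Repeating this raises the probability to a constant and multiplies the dimension by $b^{-1-1/2-1/4-\cdots}=b^{-2}$. Hence $d\approx L^4/\log^2M$.

The two ends of each collapse are controlled by the leftover hash argument [16] and by random binning [17]. The schedule of block sizes is inspired by the iterated majorities with growing arity of Mossel and O'Donnell [18].

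## 5 Applying the Bounds to Sparse Regression

Let $P=K^TK/n$, with $p$ possibly much larger than $n$. Let $\Theta_d$ be the set of vectors with at most $d$ nonzero entries, where $1\le d\le\operatorname{rank}K$. Put

$$\mathcal E=\sigma\sqrt{\frac{D\log M}{n}}\;d^{1/4}.$$

**Corollary 1** *For every design matrix, if $\log M\le\sqrt d$ and $D\ge9\sigma^2d/n$, then*

$$\frac{c\,\mathcal E}{\log^C(ed)}\le\mathrm{Price}(\Theta_d,M,D)\le C\sqrt{\log(ep)}\;\mathcal E .$$

*Moreover, for any list of machines and any $0<\varepsilon<1$, a single rule satisfies, for all $d\ge1$ and $\theta^*\in\Theta_d$,*

$$(1-\varepsilon)J(\hat\theta_{\hat\jmath})\le\min_jJ(\hat\theta_j)+\frac{C\sigma^2}{\varepsilon n}\sqrt{d\log(ep)}\;\log\big(Md\log(ep)\big). \tag{5}$$

*Proof.* For the lower bound, apply Theorem 2 inside the span of $d$ independent columns of $K$.

For the upper bounds we use a result of Birgé and Massart [19]. With $C_1$ a large enough absolute constant, the minimizer of $|y-K\theta|^2+C_1\sigma^2\|\theta\|_0\log(ep)$ satisfies $E|K(\hat\theta-\theta^*)|^2\le C\sigma^2d\log(ep)$ on $\Theta_d$, for every $K$ and $d\ge1$. Take this estimator, tuned for variance $2\sigma^2$, as the reference. The bound on the price follows from (4), because $v\sqrt d\log M\le\mathcal E$. Inequality (5) is Theorem 1 with $\beta=1$. ■

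The list may contain best subset selection, stepwise regression and non-convex regularizers with any optimizer. Suppose that its best error is at least of order $\sigma^2d/n$, the error of least squares on a known support. Then (5) gives $J(\hat\theta_{\hat\jmath})\le(1+o(1))\min_jJ(\hat\theta_j)$ as soon as $d\gg\log(ep)\log^2(Md\log(ep))$. Thus a reference of the right order suffices to match the best candidate, including its leading constant. Any reference of comparable accuracy can be used instead, for instance an $\ell_1$ regressor on a well-conditioned design.

The two bounds also meet in other models.

**Corollary 2** *(i) Let $P=K^TK/n$ and $\Theta=\{|\theta|\le r_0\}$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $K^TK$, padded with zeros, and suppose that $d\ge1$ is the largest index with $\sigma^2d\le r_0^2\kappa_d$. If $\log M\le\sqrt d$ and $D\ge9\sigma^2d/n$, then*

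$$\frac{c\,\mathcal E}{\log^C(e\sqrt d/\log M)}\le\mathrm{Price}(\Theta,M,D)\le C\mathcal E .$$

*(ii) Let $K^TK$ be invertible, let $P$ be arbitrary, and let $D\ge9\sigma^2\operatorname{tr}(PV)$. Then $\mathrm{Price}(\mathbb R^p,2,D)$ equals $\sigma\sqrt D\,[\operatorname{tr}(PVPV)]^{1/4}$ up to a factor $C\log^C(ep)$.*

*Proof.* (i) The cube of Theorem 2 along the first $d$ principal directions lies in $\Theta$. Least squares on these directions has $J_0\le(2\sigma^2d+r_0^2\kappa_{d+1})/n\le4vd$. Apply Theorem 2 and (4).

(ii) The least squares reference has $E|Q(a_0(z)-\mu)|^2=2\operatorname{tr}Q^2$, so (4) holds with $\beta^2=2\operatorname{tr}Q^2$. This gives the upper bound, since $v\beta\le\sqrt2\,v\operatorname{tr}Q\le D$. If $q_1\ge q_2\ge\cdots$ are the eigenvalues of $Q$, some $d\le p$ has $dq_d^2\ge\operatorname{tr}Q^2/\log(ep)$. Apply Theorem 2 along the first $d$ eigenvectors, with $v_0=vq_d$. ■

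In the settings of Corollaries 1 and 2(i), a reference tuned for its own generalization error is thus also minimax optimal for selection, up to logarithms. This parallels what was observed experimentally for the biased GSIC in [4].

## 6 Concluding Remarks

Knowledge can be transferred from any reference estimator to any list of learning machines. The excess error of the selected machine grows as the fourth root of the error of the reference, and this exponent is optimal.

Several questions remain. The two bounds differ by a power of a logarithm, and they match only when $D$ is at least of order $J_0$. The machines in Theorem 2 are not shown to minimize a regularized training error, so that subclass may have a smaller price. The upper bound assumes Gaussian noise of known variance, and we have not tested the rule experimentally.

## A Proof of Theorem 1

We use reduced units and first prove Proposition 1. We may assume $s<\infty$.

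**Notation.** Let $p_0$ be the density of $(z,y-\omega)$ and $p_1$ the density of $(z,g+e')$. The midpoint of the first pair is $y$, and that of the second is $y'$. We write $E_0$ and $E_1$ for the corresponding expectations. Under either law, all quantities below are evaluated at the midpoint, with independent auxiliary randomness.

Let $\ell_j=\|a_j-\mu\|_Q^2$. Let $u^{[T]}$ and $w^{[T]}$ be the final weights $u^0$ and $w^0$ of a chain of length $T$. Fix a candidate $k$, and put

$$\lambda=(1-\varepsilon)(1-\eta D/2),\qquad r_T=\lambda\sum_jw_j^{[T]}\ell_j-\ell_k,\qquad G_T=E_0\big[-\log u_k^{[T]}\big].$$

Then $G_0=\log M$, $G_T\ge0$ and $|r_T|\le D$.

**One update.** A chain of length $T+1$ from $y$ consists of the step $y\to y'$ followed by a chain of length $T$ from $y'$. Condition on $(z,e')$ and on the randomness of the latter chain. This fixes $w=w^{[T]}(y')$ and $\ell_j=\ell_j(y')$, and leaves $\zeta$ standard normal.

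Let $c_j$ be the right side of (3) without its last term. Then

$$-\log u_k^{[T+1]}(y)=-\log w_k+\eta c_k+\log\sum_jw_je^{-\eta c_j}.$$

We have $E_\zeta c_k=\ell_k$ and

$$E_\zeta e^{-\eta c_j}=e^{-\eta\ell_j+4\eta^2\ell_j/h}=e^{-\eta(1-\varepsilon)\ell_j}\le1-\eta\lambda\ell_j,$$

where we used $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Since $\log x\le x-1$, it follows that

$$G_{T+1}\le E_1\big[-\log w_k^{[T]}\big]-\eta E_1r_T. \tag{6}$$

**Distance between the two laws.** Under both laws the first component is $z\sim N(\mu,2I)$. Given $z$, the second component is $N(\mu,2I)$ under $p_0$ and $N(\mu+\delta,2I)$ under $p_1$, where $\delta=(I-A)(g-\mu)$. Since $1-\sqrt{1-x}\le x$ on $[0,1]$,

$$|\delta|\le h|Q(g-\mu)|\le h\|g-\mu\|_Q.$$

Put $W=(1-p_0/p_1)_+$. As $W\le2|1-\sqrt{p_0/p_1}|$,

$$E_1W^2\le4\int(\sqrt{p_1}-\sqrt{p_0})^2=8E\big(1-e^{-|\delta|^2/16}\big)\le h^2s^2. \tag{7}$$

In particular the total variation distance, which equals $E_1W$, is at most $hs$.

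**Change of measure.** Write $u=u_k^{[T]}$ and $w=(1-\rho)u+\rho/M$. The weighted arithmetic–geometric mean inequality gives

$$w\ge\Big(\frac{(1-\rho)u}{1-W}\Big)^{1-W}\Big(\frac\rho{MW}\Big)^W,$$

where the last factor is $1$ if $W=0$. Since $\rho\le1/2$, this implies

$$-\log w\le-(1-W)\log u+W\log(MW/\rho)+2\rho .$$

The first term has $E_1$-expectation at most $G_T$, because $1-W\le p_0/p_1$ and $-\log u\ge0$. The second is at most $W\log(Ms/\beta)+W^2/(hs)$. The third is at most $2hs$. By (7),

$$E_1\big[-\log w_k^{[T]}\big]\le G_T+hR. \tag{8}$$

Together, (6) and (8) give $\eta E_1r_T\le G_T-G_{T+1}+hR$. Each $G_T$ is finite by (6), since $w_k\ge\rho/M$. Averaging over $T$ and using $E_0r_T\le E_1r_T+2Dhs$, we get

$$\frac1N\sum_{T=0}^{N-1}E_0r_T\le\frac{4R}\varepsilon+\frac{4\log M}{\varepsilon hN}+2hDs.$$

The left side is $\lambda J(\hat\theta_{\hat\jmath})-J(\hat\theta_k)$. This proves Proposition 1.

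**Unbounded machines.** For large integers $m$, project each candidate radially onto $\{\|a\|_Q\le m\}$. Run the transfer rule on the projected candidates with $h=m^{-3}$ and $N=m^4$. Let $\pi_j^m(y)$ be the probability that it selects $j$. Along a subsequence, which does not depend on $\mu$, each $\pi_j^m$ converges weak-$*$ in $L^\infty(\mathbb R^n)$ to some $\pi_j$. The limit is a probability vector almost everywhere, so it defines a selection rule.

Fix $\mu$. For $m\ge\|\mu\|_Q$, the projection does not increase any loss, and the projected losses are at most $4m^2$. Apply Proposition 1 with $D=4m^2$, and note that $hD\to0$ and $hN\to\infty$. For every fixed $m_0$ we obtain

$$(1-\varepsilon)\,E\sum_j\pi_j(y)\,\ell_j(y)\,1\{\|a_j(y)\|_Q\le m_0\}\le\min_jJ(\hat\theta_j)+\frac{4R}\varepsilon .$$

Letting $m_0\to\infty$ proves the theorem. Its last assertion holds because the accuracy of the reference entered only through (7). ■

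## B Proof of Theorem 2

Take $(X,\mu)$ from Lemma 1 and draw $\theta^*=\sum_i\mu_i\varphi_i$. The coordinates of $y/\sigma$ along the vectors $K\varphi_i/\sigma$ form the observation of that lemma. The remaining coordinates are independent noise. Put

$$\bar\theta(y)=E[\theta^*\mid y],\qquad \delta_j(y)=E[\theta^*\mid y,X=j]-\bar\theta(y),$$

with $\delta_j=0$ if $X=j$ has probability zero. Let $u_j=\delta_j/\|\delta_j\|_P$ when $\delta_j\ne0$, and let $u_j=\varphi_1/\|\varphi_1\|_P$ otherwise. With $r=\sqrt D/3$, define

$$\hat\theta_j(y)=\bar\theta(y)+r\,u_j(y).$$

Both $\bar\theta$ and $\theta^*$ have $P$-norm at most $r$, so all losses are at most $D$.

Given $y$, all $M$ machines have the same posterior expected loss. Hence every selection rule has average error

$$E\|\bar\theta-\theta^*\|_P^2+r^2 .$$

On the other hand, conditioning on $(y,X)$ gives

$$E\|\hat\theta_X-\theta^*\|_P^2=E\|\bar\theta-\theta^*\|_P^2+r^2-2rE\|\delta_X\|_P .$$

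Since $y$ is independent of $X$ given $\theta^*$, the left side is at least the average of $\min_jJ(\hat\theta_j)$ over $\theta^*$. The average excess error of every rule is therefore at least

$$2rE\|\delta_X\|_P\ge2r\sqrt{v_0}\;E\big|E[\mu\mid y,X]-E[\mu\mid y]\big| .$$

Lemma 1 completes the proof. ■

## C Proof of Lemma 1

A *hint system* of size $m$ and alphabet size $M_0$ is a triple $(U,X,\mu)$ of finite-valued random variables, with $X\in\{1,\dots,M_0\}$ and $\mu\in\{-1,1\}^m$. We think of $U$ as public information. With $y=\mu+\epsilon$ and independent standard Gaussian noise, its *gain* is

$$\Delta=E[\mu\mid y,U,X]-E[\mu\mid y,U].$$

Fix a scale $L\ge1$ and let

$$\Psi(x)=\sqrt{1+|x|^2/L^2}-1 .$$

The *value* of the system is $b=E\Psi(\Delta)$. Since $\Psi(x)\le|x|/L$, we have $E|\Delta|\ge Lb$.

It suffices to find a system of size at most $d$ and alphabet size at most $M$ whose $E|\Delta|$ is as large as Lemma 1 requires. Indeed, we can then condition on the best value of $U$ and pad $\mu$ with constant coordinates. We use the following lemma, proved in Appendix D.

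**Lemma 2** *Consider a system of size $m$, alphabet size $2\le M_0\le M$ and value $0<b\le1$. Let $\nu=\lceil1/b\rceil$, and suppose that $\nu m\le d$. Then there is a system of size $\nu m$, alphabet size $M$ and value at least*

$$c\,\Big(1+\frac{\sqrt\nu\log M_0+\log d}{\log M}\Big)^{-1}.$$

Put $k=\log M$ and $\tau=\sqrt d/k$. We will choose an absolute constant $C_0$, and then a large absolute constant $\tau_0$.

**The case $\tau\ge\tau_0$.** Set

$$x=\sqrt\tau/(\log\tau)^{C_0},\qquad L=kx.$$

For $\tau_0$ large we have $x\ge\log\tau\ge2$, so $L\ge1$. Since $\log d=2\log\tau+2\log k$, we also have $1+(\log d)/k\le5\log\tau$.

Start with the system of size $1$ in which $U$ is constant, $\mu$ is a uniform sign and $X$ encodes $\mu$. Its gain is $\mu-\tanh y$, so its value lies between $c/L^2$ and $1$. Lemma 2 with $M_0=2$ gives a system of size at most $CL^2$ and value $b_1\ge c_2/x$, where $c_2\le1$ is an absolute constant.

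As long as $b_i<(\log\tau)^{-2}$, apply Lemma 2 again with $M_0=M$. The size is multiplied by at most $2/b_i$. After decreasing $c_2$ if necessary, the new value satisfies

$$b_{i+1}\ge c_2\sqrt{b_i}.$$

Put $x_i=c_2^2/b_i$. Then $x_1\le x$ and $x_{i+1}\le\sqrt{x_i}$. For $\tau_0$ large, the iteration continues only while $x_i>2$. It therefore stops after $I\le1+\log_2\log_2x$ rounds. At every stage the size is at most

$$CL^2\,(2/c_2^2)^I\,x^{1+1/2+1/4+\cdots}\le Ck^2x^4(\log\tau)^{C_2}=Cd\,(\log\tau)^{C_2-4C_0},$$

where $C_2$ depends only on $c_2$. Take $C_0=C_2$. For $\tau_0$ large the size never exceeds $d$, which justifies each use of Lemma 2. The final system satisfies

$$E|\Delta|\ge\frac{L}{(\log\tau)^2}=\frac{d^{1/4}\sqrt k}{(\log\tau)^{C_0+2}} .$$

**The case $\tau<\tau_0$.** It suffices to obtain $E|\Delta|\ge c\sqrt d$. If $\sqrt d\le2\tau_0$, the system of size $1$ does so. Otherwise choose an integer $M'$ with $\sqrt d/(2\tau_0)\le\log M'\le\sqrt d/\tau_0$. Then $2\le M'\le M$, and the first case applies to $M'$. ■

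## D Proof of Lemma 2

Take $\nu$ independent copies of the system, with gains $\Delta_1,\dots,\Delta_\nu$. From now on $U,X,\mu,y,\Delta$ denote the concatenations. Put $\mathcal G=\sigma(y,U)$, $k_0=\log M_0$ and $k=\log M$. By independence,

$$\Delta=E[\mu\mid\mathcal G,X]-E[\mu\mid\mathcal G].$$

Note that $|\Delta|\le2\sqrt d$, $1\le\nu b\le2$ and $(\nu-1)b\le1$.

**Step 1: the full list of hints has constant value.** Let $Y_i=\Psi(\Delta_i)$. Concavity of $t\mapsto\sqrt{1+t}-1$ gives $\Psi(\Delta)\le\sum_iY_i$. From the identity $\Psi(x)(2+\Psi(x))=|x|^2/L^2$ we get

$$\Psi(\Delta)=\sum_i\frac{Y_i(2+Y_i)}{2+\Psi(\Delta)}\ge\sum_i\frac{2Y_i}{2+\sum_{l\ne i}Y_l}.$$

By independence and Jensen's inequality,

$$E\Psi(\Delta)\ge\frac{2\nu b}{2+(\nu-1)b}\ge\frac23. \tag{9}$$

**Step 2: atypical lists contribute little.** Let $q(x)=\Pr(X=x\mid\mathcal G)$, and write $\Delta=f(X)$, where $f$ depends on $(y,U)$. The variable $\Lambda=-\log q(X)$ is a sum of independent terms $\Lambda_i\ge0$, one for each copy. Since each hint takes at most $M_0$ values,

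$$E\Lambda_i\le k_0,\qquad \Pr(\Lambda_i>k_0+t)\le e^{-t}\quad(t\ge0).$$

Hence $E\Lambda_i^2\le k_0^2+2k_0+2\le9k_0^2$. Put

$$\gamma=2\log(40d),\qquad\Gamma=40\sqrt\nu\,k_0+k_0+\gamma .$$

Call $x$ *typical* if $|-\log q(x)-E\Lambda|\le\Gamma$. Let $F$ be the event that $X$ is not typical. Chebyshev's inequality gives $\Pr(F)\le9/1600$.

On $F$, for each $i$, at least one of the following two events occurs:

- $|\sum_{l\ne i}(\Lambda_l-E\Lambda_l)|>40\sqrt\nu\,k_0$. This is independent of $Y_i$ and has probability at most $9/1600$.
- $\Lambda_i>k_0+\gamma$. This has probability at most $e^{-\gamma}$.

Since $|\Delta|/L\le1+\sum_iY_i$, $Y_i\le2\sqrt d$ and $\nu\le d$,

$$E\big[|\Delta|1_F\big]\le L\Big(\frac{9(1+\nu b)}{1600}+2d^{3/2}e^{-\gamma}\Big)\le0.02L. \tag{10}$$

**Step 3: hashing.** Define

$$t_0=\max\Big\{0,\Big\lfloor\frac{E\Lambda-\Gamma-\gamma}k\Big\rfloor\Big\},\qquad t_1=\Big\lceil\frac{E\Lambda+\Gamma+\gamma}k\Big\rceil .$$

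Let $H_1,\dots,H_{t_1}$ be uniformly random maps from $\{1,\dots,M_0\}^\nu$ to $\{1,\dots,M\}$, independent of each other and of everything else. Let $\mathcal F_t$ be generated by $\mathcal G$, all these maps, and the values $H_1(X),\dots,H_t(X)$. Then

$$Z_t=E[\Delta\mid\mathcal F_t]=E[\mu\mid\mathcal F_t]-E[\mu\mid\mathcal G]$$

is a martingale with $Z_0=0$. We claim that

$$E|Z_{t_0}|\le0.09L,\qquad E|\Delta-Z_{t_1}|\le0.05L. \tag{11}$$

For the first bound, suppose that $t_0>0$. Let $H=(H_1,\dots,H_{t_0})$, which takes $N_0=M^{t_0}$ values. Since $\sum_xq(x)f(x)=0$,

$$E\big[|Z_{t_0}|\,\big|\,\mathcal G\big]=E_H\sum_a\Big|\sum_xq(x)f(x)\Big(1\{H(x)=a\}-\frac1{N_0}\Big)\Big|,$$

where $a$ runs over the values of $H$. The atypical $x$ contribute at most $2E[|\Delta|1_F\mid\mathcal G]$. For typical $x$ we have $N_0q(x)\le e^{-\gamma}$, and the summands are independent and centered. By the Cauchy–Schwarz inequality, they contribute at most

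$$\Big(N_0\sum_{x\text{ typical}}q(x)^2|f(x)|^2\Big)^{1/2}\le2\sqrt d\,e^{-\gamma/2}\le0.05 .$$

The first bound follows from (10) and $L\ge1$.

For the second bound, let $\hat\Delta=f(x)$ if exactly one typical $x$ matches all $t_1$ observed hash values, and let $\hat\Delta=0$ otherwise. There are at most $e^{E\Lambda+\Gamma}\le M^{t_1}e^{-\gamma}$ typical lists. The probability that a typical $x\ne X$ matches is therefore at most $e^{-\gamma}$. Outside this event, $\Delta-\hat\Delta=\Delta1_F$. As $\hat\Delta$ is $\mathcal F_{t_1}$-measurable,

$$E|\Delta-Z_{t_1}|\le2E|\Delta-\hat\Delta|\le2\big(0.02L+4\sqrt d\,e^{-\gamma}\big)\le0.05L .$$

This proves (11). The function $\Psi$ is $1/L$-Lipschitz, so (9) and (11) give

$$E\Psi(Z_{t_1}-Z_{t_0})\ge\frac23-0.14\ge\frac12. \tag{12}$$

**Step 4: one hash value carries its share.** We have $|\nabla\Psi|\le1/L$ and $\nabla^2\Psi\preceq I/L^2$. Therefore

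$$\Psi(x+u)-\Psi(x)-\nabla\Psi(x)^Tu\le\min\Big\{\frac{|u|^2}{2L^2},\frac{2|u|}L\Big\}\le3\Psi(u).$$

The last inequality is checked separately for $|u|\le4L$ and $|u|\ge4L$. Take $x=Z_t-Z_{t_0}$ and $u=Z_{t+1}-Z_t$. The linear term has mean zero, so summing over $t$ and using (12) gives

$$\sum_{t=t_0}^{t_1-1}E\Psi(Z_{t+1}-Z_t)\ge\frac16 .$$

Choose $t$ with the largest summand. Let $U'$ consist of $U$, the hash maps and $H_1(X),\dots,H_t(X)$, and let $X'=H_{t+1}(X)$. The system $(U',X',\mu)$ has gain $Z_{t+1}-Z_t$, so its value is at least $1/(6(t_1-t_0))$. Finally,

$$t_1-t_0\le2+\frac{2(\Gamma+\gamma)}k\le C\Big(1+\frac{\sqrt\nu\,k_0+\log d}k\Big).\qquad\blacksquare$$
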